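# Forests, pseudoforests and geodesics: rigidity on nonpositively curved spaces and convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frameworks whose bars are freely chosen geodesics, not necessarily shortest. Whiteley showed that infinitesimal rigidity on the flat torus, cylinder, cone and regular tetrahedron is governed by partitions into forests and pseudoforests, and conjectured the same for higher dimensional surfaces. We prove this in every dimension for two classes of spaces. The first consists of the complete nonpositively curved spaces of finite volume, where the joints can be placed anywhere. The second consists of the surfaces of convex polytopes, for graphs without loops and suitably placed joints. We also determine exactly which quotients of Euclidean space by discrete groups satisfy the conjecture; the product of a cone and a line does not. Finally, on closed nonpositively curved manifolds whose universal cover has no additional parallel fields, we characterize the graphs with a globally rigid framework that stays so under small perturbations.

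## 1. Introduction.

Matroid sums answer many questions about rigidity. Whiteley [Wh] considered frameworks drawn in a surface, with geodesics as bars. He found that the independent graphs are the unions of two forests on a cylinder, of a forest and a pseudoforest on a cone, of two pseudoforests on a regular tetrahedron, and of $d$ forests on a flat $d$-torus. Gabow and Westermann [GW] gave efficient algorithms for the *mixed-forest problem*, which asks for a largest union of given numbers of forests and pseudoforests. They record Whiteley's conjecture that this problem also determines rigidity on surfaces of higher dimension.

Their account names no class of surfaces. We therefore treat the conjecture as the following assertion about a space $M$ of dimension $d\ge 2$. Graphs may have loops and parallel edges.

> **(W)** There is an integer $f$, $0\le f\le d$, such that a graph has an independent framework on $M$ if and only if its edges can be partitioned into $f$ forests and $d-f$ pseudoforests.

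This paper takes up (W) for a higher dimensional generalization of each of Whiteley's examples. Table I lists the results. In each positive case, a graph on $n$ vertices has a rigid framework exactly when its largest mixed forest has $dn-f$ edges. The algorithms of [GW] test this in polynomial time.

| Space | Earlier cases | New result |
|---|---|---|
| complete, finite volume, curvature $\le 0$ | flat tori [Wh]; closed hyperbolic surfaces [D+] | (W), at every placement of the joints |
| closed manifold, curvature $\le0$, no additional parallel fields on the universal cover | global rigidity on the flat 2-torus [KST] | stable global rigidity is attainable iff the matroid has rank $dn-f$ and no bridge |
| surface of a convex polytope | regular tetrahedron [Wh] | (W) with $f=0$, for loopless graphs |
| $\mathbb R^d/\Gamma$, $\Gamma$ discrete | cylinder and cone [Wh] | (W) iff the normal representation is zero or irreducible |

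*Table I. Main results. The bars may be chosen freely.*

The first entry generalizes the torus. It covers all closed flat and hyperbolic manifolds, and all smooth nonpositively curved metrics on closed manifolds. Quotients by discrete groups with fixed points are allowed. The number $f$ is the dimension of the space of parallel vector fields, and every value from $0$ to $d$ occurs. No general position assumption is needed.

The second entry concerns uniqueness of a framework with given bar lengths. Hendrickson [He] showed that a generic globally rigid framework in $\mathbb R^d$ with at least $d+2$ joints is redundantly rigid. His conditions are not sufficient when $d\ge3$. In our setting redundancy alone is the right condition in every dimension. The frameworks we construct remain unique even if every bar is replaced by a cable.

The third entry generalizes the tetrahedron. The regular tetrahedron is a quotient of a flat torus, but a general polytope has no such description. We use recurrence of the geodesic flow and an induction over a flag of faces.

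The last entry generalizes the cylinder and the cone. It shows where the conjecture stops being true.

Much related work prescribes the homotopy classes of the bars and takes the joints generic. That finer problem has been solved in dimension two for the torus [Ro], orientation-preserving crystallographic groups [MT], and closed hyperbolic surfaces [D+]. We do not solve it in higher dimensions. It contains the Euclidean rigidity problem, whose three-dimensional case was settled only recently [JT, DT]. Borcea and Streinu [BS] choose bars freely on a torus of variable shape, and Tanigawa [T] treats symmetric bar-and-body frameworks in all dimensions. Nixon, Owen and Power [NOP] use chords in place of geodesics. A general setting for frameworks on Riemannian manifolds is developed in [A].

Section 2 reduces (W) to a question about two joints, by a transversal argument of the kind used in [L, Wh, T]. Sections 3–6 prove the four entries of the table in order. We close this section with definitions.

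Let $G=(V,E)$ be a graph with $n$ vertices. For $F\subseteq E$, $V(F)$ is the set of ends of edges of $F$. A *placement* $p$ assigns distinct nonsingular points of $M$ to the vertices. A *framework* also assigns to each edge $uv$ a *bar*, a nonconstant geodesic from $p_u$ to $p_v$. Bars may cross. If $s$ and $t$ are the initial and final unit velocities of the bar, its *row* is the linear form
$$z\mapsto\langle z_v,t\rangle-\langle z_u,s\rangle,\qquad z\in\textstyle\bigoplus_w T_{p_w}M.$$
This is the differential of the bar's length. A *motion* is a vector $z$ on which all rows vanish. Every Killing field (infinitesimal isometry) gives a motion. A framework is *rigid* if it has no other motions, and *independent* if its rows are linearly independent.

When $M=X/\Gamma$ for a discrete group $\Gamma$ of isometries, we work in $X$. Joints have trivial stabilizers and lie in distinct orbits. A bar for $uv$ is the segment from $p_u$ to $gp_v$ for some $g\in\Gamma$, and its final velocity is carried back to $p_v$ by $g^{-1}$.

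We write $\mathcal G$ and $\mathcal B$ for the graphic and bicircular matroids. Their independent sets are the forests and the pseudoforests (at most one cycle in each component). A *mixed forest* is an independent set of $\mathcal G^f\vee\mathcal B^{d-f}$. A *bridge* of a matroid is an element that belongs to every base.

## 2. Choosing the bars.

This section gives the combinatorial part of the argument. We begin with the familiar count for mixed forests.

**Lemma 2.1.** $E$ is a mixed forest if and only if $|F|\le d|V(F)|-f$ for every nonempty connected $F\subseteq E$.

**Proof.** By the matroid partition theorem [EF], $E$ is independent in a sum exactly when each $F\subseteq E$ has size at most the sum of its ranks. It suffices to check connected $F$. A tree satisfies both conditions. If $F$ contains a cycle, the sum of its ranks is $f(|V(F)|-1)+(d-f)|V(F)|$. ∎

For points $x,y$, let $N(x,y)$ be the space of pairs $(a,b)\in T_x\oplus T_y$ such that $\langle a,s\rangle=\langle b,t\rangle$ for *every* bar from $x$ to $y$. Fix a placement. A *universal motion* of $F$ is a vector $(z_v)_{v\in V(F)}$ with $(z_u,z_v)\in N(p_u,p_v)$ for all $uv\in F$. Let $\mu(F)$ be the dimension of the space of universal motions.

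**Lemma 2.2.** At a given placement, independent bars can be chosen for $E$ if and only if $|F|\le d|V(F)|-\mu(F)$ for every nonempty connected $F\subseteq E$.

**Proof.** Rado's theorem [Ra] says that sets of vectors $S_e$, $e\in E$, have a linearly independent transversal exactly when $\bigcup_{e\in F}S_e$ has rank at least $|F|$ for each $F$. Let $S_e$ contain the rows of all possible bars for $e$. The rank in question is $d|V(F)|-\mu(F)$, and it is additive over components. ∎

So to prove (W) at a placement, it is enough to show that $\mu(F)=f$ for all connected $F$.

## 3. Nonpositive curvature.

In this section $X$ is a complete, simply connected, smooth manifold of nonpositive sectional curvature. The group $\Gamma$ is a discrete group of isometries, and $M=X/\Gamma$ has finite volume. Let $f$ be the dimension of the space of $\Gamma$-invariant parallel vector fields. We show that long bars imitate parallel transport along arbitrary paths.

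We need some standard facts [Ba, HI]. The sphere at infinity $\partial X$ compactifies $X$. Sequences at bounded distance from each other have the same limits in $\partial X$. Write $u_x(\theta)$ for the unit vector at $x$ pointing to $\theta\in X\cup\partial X$, $\theta\neq x$. It is continuous in $(x,\theta)$, and $u_x$ maps $\partial X$ homeomorphically onto the unit sphere at $x$. For $\theta\in\partial X$, the field $x\mapsto u_x(\theta)$ is the negative gradient of a convex $C^2$ function, the Busemann function. Convexity along a segment $xz$ gives
$$\angle_x(z,\theta)+\angle_z(x,\theta)\le\pi. \tag{1}$$

Following Chen and Eberlein [CE], call $\theta,\theta'\in\partial X$ *dual* if there are $g_i\in\Gamma$ with $g_io\to\theta$ and $g_i^{-1}o\to\theta'$. The choice of $o\in X$ is immaterial. Duality is a closed symmetric relation. Replacing $g_i$ by $hg_i$ shows that the set of points dual to $\theta'$ is $\Gamma$-invariant.

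The next two lemmas are known from the theory of rank rigidity [Ba, Eb]. We include proofs.

**Lemma 3.1.** The two ends of any geodesic are dual. If $\theta_1$ and $\theta_2$ are both joined to $\theta$ by geodesics, then $\theta_1$ lies in the closure of $\Gamma\theta_2$.

**Proof.** Apply Poincaré recurrence to the geodesic flow of $M$. For a dense set of geodesics $\gamma$ there are $t_i\to\infty$ and $g_i\in\Gamma$ with $g_i^{-1}\gamma'(t_i)\to\gamma'(0)$. Then $g_i\gamma(0)\to\gamma(\infty)$ and $g_i^{-1}\gamma(0)\to\gamma(-\infty)$. Since duality is closed, the first assertion follows.

For the second, take $o$ on the geodesic joining $\theta$ to $\theta_2$. Choose $g_i$ with $g_io\to\theta$ and $g_i^{-1}o\to\theta_1$. Then $\angle_o(g_io,\theta_2)\to\pi$, so $\angle_{g_io}(o,\theta_2)\to0$ by (1). Applying $g_i^{-1}$ gives $\angle_o(g_i^{-1}o,g_i^{-1}\theta_2)\to0$. Thus $g_i^{-1}\theta_2\to\theta_1$. ∎

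**Lemma 3.2.** If $\Omega\subseteq\partial X$ is closed and $\Gamma$-invariant, then $A=\{u_x(\theta):x\in X,\ \theta\in\Omega\}$ is invariant under parallel transport.

**Proof.** The set $A$ is closed in the unit tangent bundle. We use Bony's theorem [Bo]: a closed set $A$ is invariant under the flow of a smooth vector field if, whenever a smooth function $\varphi$ has a local minimum on $A$ at a point $v$, the differential $d\varphi_v$ vanishes on the field.

Take such $\varphi$ and $v$. Let $\theta^+$ and $\theta^-$ be the forward and backward ends of the geodesic through $v$. The $C^1$ vector fields $z\mapsto u_z(\theta^+)$ and $z\mapsto-u_z(\theta^-)$ both pass through $v$. The first lies in $A$ by definition. So does the second, by Lemma 3.1, since its forward ends and $\theta^+$ are all joined to $\theta^-$.

Hence $d\varphi_v$ vanishes on the tangent spaces to both fields. Split into horizontal and vertical parts, these spaces consist of the vectors $(Y_1,-H^+Y_1)$ and $(Y_2,H^-Y_2)$. Here $H^\pm$ are the Hessians of the Busemann functions, which are positive semidefinite.

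The range of $H^++H^-$ contains that of $H^+$. So for any $Y$ we can solve $(H^++H^-)Y_2=H^+Y$. With $Y_1=Y-Y_2$, the two vectors above sum to $(Y,0)$. Thus $d\varphi_v$ vanishes on all horizontal vectors. By Bony's theorem $A$ is invariant under the flows of horizontal fields, and hence under parallel transport. ∎

For $x,y\in X$, a *transport* $P:T_x\to T_y$ is parallel transport along a path from $x$ to some $hy$, $h\in\Gamma$, followed by $h^{-1}$.

**Lemma 3.3.** Let $P:T_x\to T_y$ be a transport and $s\in T_x$ a unit vector. There are bars from $x$ to $y$ whose initial and final velocities converge to $s$ and $Ps$.

**Proof.** Let $\theta'$ be the backward end of the geodesic through $Ps$, and let $\Omega$ be the set of points dual to $\theta'$. By Lemma 3.1 the corresponding set $A$ contains $Ps$. It is invariant under $\Gamma$ and under parallel transport, so it contains $s$. Thus the forward end $\theta$ of $s$ is dual to $\theta'$.

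Take $g_i$ with $g_iy\to\theta$ and $g_i^{-1}x\to\theta'$. The bar from $x$ to $g_iy$ has initial velocity $u_x(g_iy)\to s$ and final velocity $-u_y(g_i^{-1}x)\to Ps$. ∎

**Theorem 3.1.** Let $M=X/\Gamma$ be complete, nonpositively curved and of finite volume. Fix any placement of any graph $G$.

(i) Independent bars can be chosen if and only if $E$ is a union of $f$ forests and $d-f$ pseudoforests.

(ii) Bars making the framework rigid can be chosen if and only if $E$ has rank $dn-f$ in $\mathcal G^f\vee\mathcal B^{d-f}$.

If $M$ is compact, bars of length at most a constant depending only on $M$ suffice.

**Proof.** Let $(a,b)\in N(x,y)$, where $x=y$ is allowed. Lemma 3.3 gives $\langle a,s\rangle=\langle b,Ps\rangle$ for all $s$ and $P$. So $b=Pa$ for every transport $P$. This says that $(a,b)=(Z(x),Z(y))$ for a $\Gamma$-invariant parallel field $Z$. Conversely every such pair lies in $N(x,y)$.

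A parallel field is determined by its value at one point. Hence the universal motions of a connected $F$ are the restrictions of these fields, and $\mu(F)=f$. Lemmas 2.1 and 2.2 give (i).

Killing fields give universal motions, so every Killing field of $M$ is parallel. A framework is therefore rigid exactly when its rows have rank $dn-f$. This gives (ii).

Finally, for each $(x,y)$ finitely many elements of $\Gamma$ give equations of rank $2d-f$ on $T_x\oplus T_y$. The same elements work for nearby pairs. If $M$ is compact, one finite set works for all pairs in a compact fundamental domain. Rado's theorem can be applied to these bars alone. ∎

Every value of $f$ occurs: take the product of the flat torus $T^f$ with $T^{d-f}/\{\pm1\}$. If $d-f\ge2$, the second factor can instead be a closed hyperbolic manifold.

## 4. Cables and global rigidity.

This section strengthens rigidity to uniqueness. Let $M=X/\Gamma$ be a closed manifold of nonpositive curvature, and assume that *every parallel field on $X$ is $\Gamma$-invariant*. Flat tori, negatively curved manifolds and their products all qualify. We have $X=\mathbb R^f\times X'$. The flows of parallel fields are the translations of the first factor, and they commute with $\Gamma$.

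Suppose edge $e=uv$ has the bar given by $g_e\in\Gamma$. For $q\in X^V$ put $\ell_e(q)=\operatorname{dist}(q_u,g_eq_v)$. The framework is *globally rigid* if every $q$ with $\ell_e(q)=\ell_e(p)$ for all $e$ is a translate of $p$. It is *stably* globally rigid if this remains true, with the same elements $g_e$, for all placements near $p$. A *positive stress* is a linear dependency among the rows with all coefficients positive.

**Theorem 4.1.** Under the assumptions of this section, the following are equivalent for any placement of any graph $G$.

(a) In $\mathcal G^f\vee\mathcal B^{d-f}$, the set $E$ has rank $dn-f$ and no bridge.

(b) Bars can be chosen so that the framework is rigid and has a positive stress.

(c) Bars can be chosen so that the framework is stably globally rigid.

For the bars in (b), every $q$ with $\ell_e(q)\le\ell_e(p)$ for all $e$ is a translate of $p$.

The use of a stress with full support follows [JRS], the convexity step follows [Co], and the necessity argument adapts [He]. The new point is that Lemma 3.3 lets us reverse the sign of any row.

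**Proof.** *(a) implies (b).* For an edge $uv$, consider the forms $\langle z_v,Ps\rangle-\langle z_u,s\rangle$, where $s\in T_{p_u}$ and $P$ is parallel transport along a path in $X$ from $p_u$ to $p_v$. Their common kernel consists of the values of the parallel fields on $X$. By assumption this is $N(p_u,p_v)$. Hence, as in Lemma 2.2, each mixed forest has an independent choice of such forms, and no other set does.

The holonomy group of $X$ is connected. So the parameters $(s,P)$ range over a connected analytic manifold, and the forms depend on them analytically. A generic choice therefore makes all mixed forests in $E$ independent at once. By (a), the chosen forms have rank $dn-f$, and each lies in a circuit. Thus they have a dependency with no zero coefficient.

Normalize each $s$, and replace it by $-s$ wherever the coefficient is negative. All coefficients are now positive. By Lemma 3.3 we can approximate the forms by rows of bars. The rank stays at its maximum possible value $dn-f$. So the space of dependencies varies continuously, and a positive one survives.

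*(b) implies (c) and the last assertion.* Suppose $\ell_e(q)\le\ell_e(p)$ for all $e$. Let $z$ be the initial velocity of the geodesic from $p$ to $q$ in $X^V$. Each $\ell_e$ is convex along this geodesic, so $d\ell_e(z)\le0$. The positive stress forces equality for every $e$. By rigidity $z$ is the restriction of a parallel field, so $q$ is a translate of $p$. Maximum rank and a positive stress both persist when $p$ is perturbed, which gives (c).

*(c) implies (a).* We may assume that $G$ is connected. This is forced if $f>0$, and for $f=0$ both conditions can be checked on components. Choose the lifts of the joints so that $g_e=1$ on a spanning tree. The squared lengths are smooth functions on $Y=X^V/\mathbb R^f$, a manifold of dimension $r=dn-f$.

We first show that a sequence $q^i$ with bounded lengths has a subsequence bounded in $Y$. Since $M$ is compact, there are $h_i\in\Gamma$ such that $h_iq^i$ is bounded in $X^V$. Each $h_ig_eh_i^{-1}$ then takes finitely many values. Pass to a subsequence on which all of them are constant. Now $h_i^{-1}h_1$ commutes with every $g_e$, so $h_i^{-1}h_1p$ has the same lengths as $p$. By global rigidity it is a translate of $p$. Its distance from $q^i$ equals the distance from $h_1p$ to $h_iq^i$, which is bounded, as desired.

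The length map is injective near $p$. By the constant rank theorem we can move $p$ slightly so that the map has rank $r$ there. Hence $E$ has rank $r$. Let $B$ be a set of $r$ edges with independent rows.

Suppose $e$ is a bridge. Then $e\in B$. Differentials of squared lengths vanish on parallel fields, so by Lemma 2.1 those of $E-e$ have rank at most $r-1$ throughout $Y$. By Sard's theorem we can move $p$ again so that its squared lengths on $B-e$ form a regular value. The set of points with the same lengths as $p$ on $E-e$ is then a closed one-dimensional submanifold of $Y$. Let $C$ be its component through $p$.

On $C$ the function $\ell_e-\ell_e(p)$ changes sign at $p$. By global rigidity it vanishes nowhere else. So $C$ is a line, and $\ell_e<\ell_e(p)$ on one half of it. This half-line is unbounded in $Y$ and has bounded lengths, a contradiction. ∎

Condition (a) can be tested by solving the mixed-forest problem for $E$, and for $E-e$ for each edge $e$ of one base.

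## 5. Convex polytopes.

Let $M$ be the boundary of a convex polytope with nonempty interior in $\mathbb R^{d+1}$. A point is *singular* if it lies in a face of dimension at most $d-2$, and *regular* otherwise. The regular points form a flat manifold. Joints and bars must lie in it.

We first show that $N(x,y)$ is usually controlled by parallel transport along the bars. Then we construct a pair of points whose bars leave no vector fixed.

**Lemma 5.1.** There is an open dense set $O$ of pairs of regular points with the following property. If $(x,y)\in O$ and $(a,b)\in N(x,y)$, then parallel transport along every bar from $x$ to $y$ takes $a$ to $b$.

**Proof.** Every bar persists when its ends move slightly. So $\dim N$ is upper semicontinuous, and it is locally constant on an open dense set $O$. Over $O$, the space $N$ is locally cut out by finitely many smoothly varying rows. Hence $(a,b)$ extends to a smooth section of $N$ near $(x,y)$.

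Work in flat coordinates near $x$ and $y$, and let $\partial$ be any coordinate derivative. Consider a bar between these neighborhoods, with length $\lambda$, parallel transport $P$, and velocities $s$ and $t=Ps$. Differentiating $\langle a,s\rangle=\langle b,t\rangle$ gives
$$\langle\partial a,s\rangle-\langle\partial b,t\rangle=\langle P^{-1}b-a,\partial s\rangle. \tag{2}$$
Unfolding the bar shows that $|\partial s|\le1/\lambda$.

Now fix a bar from $x$ to $y$. The singular set has codimension two, so almost every geodesic avoids it forever. The geodesic flow preserves a finite measure. By Poincaré recurrence, we can perturb the bar slightly and prolong it until its end returns close to $(y,t)$. This gives bars with lengths tending to infinity, whose ends and velocities converge to those of the fixed bar.

Along this sequence the right side of (2) tends to zero. Hence the left side is zero for the fixed bar, and so is the right side. The vectors $\partial s$ span $s^\perp$. Also $\langle P^{-1}b-a,s\rangle=0$. Therefore $b=Pa$. ∎

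The next fact is classical; see [MP] for shortest paths on convex polyhedra.

**Lemma 5.2.** Let $K$ be a convex polyhedral cone of dimension at least three that contains no line. No shortest path on $\partial K$ passes through the apex.

**Proof.** Otherwise, after scaling, a path $x,0,y$ with $|x|=|y|=1$ is shortest. Here $x+y\ne0$. Nearest point projection onto $K$ does not increase length, so it suffices to find a shorter path that avoids the interior of $K$.

Choose $w\neq0$ in the intersection of supporting hyperplanes at $x$ and $y$. The path $x,\varepsilon w,y$ avoids the interior and has length $2-\varepsilon\langle w,x+y\rangle+O(\varepsilon^2)$. If $\langle w,x+y\rangle\ne0$, one sign of $w$ gives a shorter path. Otherwise choose the sign so that $w\notin K$. Then a ball about $\varepsilon w$ of radius proportional to $\varepsilon$ misses $K$. Cutting the corner inside this ball saves length proportional to $\varepsilon$. ∎

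Near a point interior to a $k$-face, $k\le d-2$, a convex polyhedral surface is a product $\mathbb R^k\times\partial K$. Applying the lemma at the first singular point of a path shows that *a shortest path between regular points is a bar*. Also $\partial K$ is the metric cone over its set $\Sigma$ of unit vectors, and the lemma shows that *$\Sigma$ has intrinsic diameter less than $\pi$*.

Given some bars from $x$ to $y$, call a vector at $y$ *fixed* if its parallel transport back to $x$ is the same along all of them.

**Lemma 5.3.** Some two regular points of $M$ are joined by finitely many bars with no nonzero fixed vector.

**Proof.** Choose faces $F_0\subset F_1\subset\dots\subset F_{d-2}$ with $\dim F_k=k$, and put the origin at $F_0$. Let $M_k$ be the boundary of the tangent cone of the polytope along $F_k$. Then $M_k=L_k\times C_k$, where $L_k$ is the linear span of $F_k$ and $C_k$ is a cone over a space $\Sigma_k$ of diameter less than $\pi$. Vectors of $L_k$ are fixed by all bars in $M_k$. Call a pair of regular points of $M_k$ *good* if finitely many bars between them fix no other vectors.

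Small perturbations preserve goodness. So does changing the $L_k$-components of the two points, or rescaling their $C_k$-components separately. To see this, note that a bar projects to a geodesic of $\Sigma_k$ of length less than $\pi$. It therefore lies in the product of $L_k$ with a convex flat sector, and it moves within that product as its ends move. Parallel transport is invariant under homotopy through regular points, so the dimension of the fixed space does not change.

We find a good pair in each $M_k$ by downward induction on $k$. The space $\Sigma_{d-2}$ is a circle of length $\alpha<2\pi$. Two opposite points are joined by two arcs of length less than $\pi$. The transports along the corresponding bars differ by a rotation through $\alpha$, which fixes only $L_{d-2}$.

Now let $(x',y')$ be a good pair in $M_{k+1}$. We may take $x',y'\in C_{k+1}$. Choose $c$ in the relative interior of $F_{k+1}$. The surfaces $M_k$ and $M_{k+1}$ coincide near $c$. Let $c'\neq0$ be the component of $c$ orthogonal to $L_k$.

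For small $\delta>0$, send a geodesic $\gamma$ of $M_k$ out of $c$, with unit direction $u$ very close to the direction of $\delta x'-c'$. Almost every such $u$ makes $\gamma$ regular at all positive times. The projection of $\gamma$ to $C_k$ starts almost toward the apex. So the angle it subtends at the apex eventually exceeds the diameter of $\Sigma_k$, and then $\gamma$ is no longer shortest. Choose $R$ so that $x=\gamma(R)$ has $\operatorname{dist}(x,c)<R$.

Put $y=c+\varepsilon y'$. By the invariance above, $(c+Ru,y)$ is a good pair in $M_{k+1}$. As $\varepsilon\to0$, its bars converge to the segment from $c+Ru$ to $c$. The identification of $M_{k+1}$ with $M_k$ near $c$ continues along this segment as a local isometry, taking the segment to $\gamma$. For small $\varepsilon$ we thus get bars from $x$ to $y$ in $M_k$. Their fixed space is $L_{k+1}$, and their lengths are $R+O(\varepsilon)$.

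Add one more bar, a shortest path from $x$ to $y$. Its length is $\operatorname{dist}(x,c)+O(\varepsilon)$. We claim that the vector $c\in L_{k+1}$ is no longer fixed. Regard each point of the cone $M_k$ as a tangent vector at itself. Unfolding a bar with length $\lambda$, transport $P$ and initial velocity $s$ gives $P^{-1}y=x+\lambda s$. Since $|y-c|=O(\varepsilon)$,
$$|P^{-1}c-x|=\lambda+O(\varepsilon).$$
The new bar is shorter than the old ones by an amount that does not tend to zero. Hence it transports $c$ differently. The fixed space is now a proper subspace of $L_{k+1}$ containing $L_k$. So it equals $L_k$, completing the induction.

Finally, shrink a good pair of $M_0$ toward the origin until its bars lie in $M$. ∎

**Theorem 5.1.** Let $M$ be the boundary of any convex polytope of dimension $d+1\ge3$. A graph without loops has an independent framework on $M$ if and only if it is a union of $d$ pseudoforests. It has a rigid framework if and only if it has rank $dn$ in $\mathcal B^d$.

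**Proof.** The rows of $F$ have rank at most $d|V(F)|$, so the first condition is necessary by Lemma 2.1.

Conversely, let $G$ be a union of $d$ pseudoforests. Every subgraph has average degree at most $2d$. So we can order the vertices so that each has at most $2d$ edges to earlier ones. Color them red or blue in this order, giving each at most $d$ edges to earlier vertices of its own color. Every nonempty monochromatic $F$ then has $|F|\le d(|V(F)|-1)$.

The bars of Lemma 5.3 persist for all pairs in $U\times U'$, for small disjoint flat balls $U,U'$. Place the red vertices in $U$ and the blue ones in $U'$, with all pairs of joints in $O$. Any two joints are joined by a bar. So by Lemma 5.1 a universal motion of a connected $F$ is determined by its value at one vertex, and $\mu(F)\le d$. If $F$ has an edge with ends of both colors, the motion vanishes at those ends, and $\mu(F)=0$. In both cases $|F|\le d|V(F)|-\mu(F)$, and Lemma 2.2 gives independent bars.

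A Killing field vanishes on $U$ for the same reason, and so vanishes everywhere. Thus rigidity means rank $dn$, and the second assertion follows from the first. ∎

Loops must be excluded here. On the regular tetrahedron, a geodesic loop that avoids the vertices closes up smoothly, so its row is zero. We do not know whether the placement in Theorem 5.1 can be taken from a dense set.

## 6. Cones and cylinders.

This section decides (W) for $\mathbb R^d/\Gamma$, where $\Gamma$ is any discrete group of isometries.

By Bieberbach's theorem [Rat, §5.4], $\Gamma$ preserves an affine subspace $L$ on which a subgroup of finite index acts as a full lattice of translations. Put the origin in $L$, and write $x=(x',x'')\in L\oplus L^\perp$. Then $gx=(gx',\nu(g)x'')$, where $\nu$ is an orthogonal representation of $\Gamma$ on $L^\perp$. We call $\nu$ the *normal representation*. It is the trivial representation on a line for the cylinder, and a group of plane rotations for the cone.

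**Theorem 6.1.** The space $\mathbb R^d/\Gamma$ satisfies (W) if and only if $L^\perp=0$ or $\nu$ is irreducible over $\mathbb R$. In the irreducible case, every placement whose joints have distinct nonzero distances from $L$ will do.

**Proof.** The case $L^\perp=0$ is contained in Theorem 3.1, so assume $L^\perp\ne0$. Let $A_g$ be the linear part of $g$ on $L$. A pair $(a,b)$ lies in $N(x,y)$ exactly when
$$\langle a'-A_gb',\,x'-gy'\rangle+\langle a''-\nu(g)b'',\,x''-\nu(g)y''\rangle=0\quad\text{for all }g\in\Gamma.$$
Compose $g$ with the lattice translations. The second term stays bounded, so $a'=A_gb'$ for all $g$. Thus $a'=b'$ lies in the common fixed space of the $A_g$. Let $f'$ be the dimension of this space. Dropping the double primes, the remaining condition is
$$\langle a-hb,\,x-hy\rangle=0\quad\text{for all }h\in H=\nu(\Gamma). \tag{3}$$

*The irreducible case.* If $H$ is trivial, then $L^\perp$ is a line, and (3) says $a=b$ when $x\ne y$. So $\mu(F)=f'+1$ for connected $F$.

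Otherwise $H$ fixes no nonzero vector. Averaging (3) over the closure of $H$ gives $\langle a,x\rangle+\langle b,y\rangle=0$. Hence
$$\langle a,Ty\rangle+\langle x,Tb\rangle=0$$
for all $T$ in the linear span of $H$. The endomorphisms commuting with $H$ form a division algebra $D$. It is closed under adjoints, and its symmetric elements are scalars. By the double centralizer theorem, the span of $H$ consists of all $D$-linear maps.

Taking the maps $T$ with $Ty=0$ shows that $b=cy$ for some $c\in D$. Taking all $T$ then shows that $a=-c^*x$. Write $c=\lambda+j$, with $\lambda$ real and $j$ skew. For distinct joints,
$$0=\langle a,x\rangle+\langle b,y\rangle=\lambda(|y|^2-|x|^2),$$
so $\lambda=0$. For a loop, $x=y$ and $a=b$ give $\lambda=0$ as well. Thus $(a,b)=(jx,jy)$. Every skew $j\in D$ gives a solution, and $j$ is determined by $jx$. So $\mu(F)=f'+\dim D-1$ for connected $F$.

In both cases $\mu(F)$ is a constant $f$, and the universal motions come from Killing fields. Lemmas 2.1 and 2.2 give (W) at the stated placements. Any independent framework can be perturbed to such a placement, so no other graphs arise.

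*The reducible case.* Suppose (W) holds with some $f$. Replace each edge of a connected simple graph $F$ by many parallel edges. The largest rank of a framework at a given placement is then $d|V(F)|-\mu(F)$, while the matroid rank is $d|V(F)|-f$. So the minimum of $\mu(F)$ over all placements is $f$. This minimum is attained at generic placements.

Applying this to large stars shows that a generic $N(x,y)$ contains no pair $(0,b)$ with $b\ne0$. In particular $H$ fixes at most a line in $L^\perp$, since a rotation about $x$ parallel to a fixed plane would give such a pair. Also, restriction of universal motions from $K_{d+1}$ to one edge is injective. Both spaces have dimension $f$, so it is surjective.

A universal motion of a generic $K_{d+1}$ is a motion of a Euclidean simplex. So it is the restriction of a Euclidean Killing field $Z$. The equations for $g\in\Gamma$ make $Z(gp_v)-dg\,Z(p_v)$ orthogonal to the $d$ independent vectors $p_u-gp_v$, $u\ne v$. Hence $Z$ is $\Gamma$-invariant. We conclude that every pair in a generic $N(x,y)$ comes from an invariant Killing field.

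The $L^\perp$-part of such a field is $x\mapsto Sx+w$, where $S$ is skew and commutes with $H$, and $w$ is fixed by $H$. Let $\bar x$ be the component of $x$ orthogonal to the fixed space of $H$. It follows that for generic $x,y$, every solution of (3) satisfies
$$\langle a,\bar x\rangle=\langle b,\bar y\rangle=0. \tag{4}$$

Choose orthogonal irreducible summands $V_1,V_2$ of $L^\perp$, with $V_1$ nontrivial. Write $x_i,y_i$ for the components in $V_i$. If $V_i$ is nontrivial, consider the pair $(x_i,-y_i)$. If $V_2$ is trivial and spanned by $w$, consider $(w,0)$. For each of these pairs the left side of (3) is a nonzero constant, namely $|x_i|^2-|y_i|^2$ or $\langle w,x-y\rangle$. So a combination of the two pairs, with nonzero coefficients $c_1,c_2$, solves (3).

If $V_2$ is trivial, (4) gives $c_1|x_1|^2=0$. Otherwise it gives
$$c_1|x_1|^2+c_2|x_2|^2=c_1|y_1|^2+c_2|y_2|^2=0.$$
Neither is possible for generic $x,y$. ∎

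For example, the cone of angle $2\pi/k$, $k\ge3$, has $D=\mathbb C$ and $f=1$. This recovers the partition into one forest and one pseudoforest. Its product with a line has two Killing fields, so the expected count allows four independent bars between two joints. But in coordinates $(x_0,x_1)\in\mathbb R\times\mathbb C$, every squared bar length is a linear combination of
$$(x_0-y_0)^2+|x_1|^2+|y_1|^2,\qquad \operatorname{Re}x_1\bar y_1,\qquad \operatorname{Im}x_1\bar y_1,$$
where the bar now denotes complex conjugation. So at most three bars are independent. This failure uses parallel edges, and Theorem 6.1 does not decide the reducible case for simple graphs.
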